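# On the Threshold at Which Community Structure Helps Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The community attachment model of Giráldez-Cru and Levy generates random $k$-CNF formulas with $n$ variables, $\Delta n$ clauses and $c$ communities, placing each clause inside a community with probability $p$. Experiments have suggested that the difficulty of these formulas is governed by the size of one community. We ask for which $p$ the communities actually yield subexponential resolution proofs, and find a sharp threshold. Fix $k\ge3$, $p\in(0,1]$, and a density $\Delta$ above the satisfiability threshold $r_k$ of random $k$-SAT. Let $c\to\infty$ with $c=o(n^{9/10})$. With high probability the formula is unsatisfiable, and its shortest refutation has size at most $2^{n/c+1}$ if $p>r_k/\Delta$, but size $2^{\Omega(n)}$ if $p<r_k/\Delta$. The main ingredient is a theorem about ordinary random $k$-SAT. At every fixed density below $r_k$, except with exponentially small probability, every sufficiently small linear-size set of variables is avoided by an autarky that assigns most of the variables.

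## 1 Introduction

SAT solvers based on conflict-driven clause learning (CDCL) routinely handle industrial instances far larger than the random instances that defeat them. One proposed explanation is *community structure*: the variables of an industrial instance tend to fall into groups with few clauses between groups [4]. Giráldez-Cru and Levy [14] isolated this feature in the *community attachment* model. It has $c$ communities of equal size, and each clause lies inside a community with probability $p$. The expected modularity is at least $p-1/c$.

Mull, Fremont and Seshia [17] showed that this structure does not make formulas easy. For $k=3$, linearly many clauses and $c=O(n^\alpha)$ with $\alpha<1/10$, they proved a resolution lower bound of $2^{n^{\Omega(1)}}$, with a somewhat wider range of $\alpha$ for larger $k$. This is much weaker than the bound $2^{\Omega(n)}$ for uniformly random formulas [13], and their experiments suggest that the loss is real. With $p=0.9$ and density $5$, making the formula fifty times larger at a fixed community size only tripled the runtime.

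Later work has treated the satisfiability threshold of the model [5], hierarchical community structure [15], and geometric models of locality [9]. To our knowledge, none of it asks the following question: *how strong must the community structure be before the cost of a refutation is set by one community rather than by the whole formula?*

One direction is easy. At density $\Delta$, a community on its own is a random formula of density $p\Delta$. If this exceeds the satisfiability threshold $r_k$, it suffices to refute a single community. Below that point one might still expect an intermediate regime, in which a proof combines a modest number of nearly critical communities. Expansion arguments do not exclude this, since once $p\Delta>1$ a single community has more clauses than variables.

In this paper we show that there is no such regime. Specifically, for fixed $k\ge3$, $\Delta>0$ and $p\in(0,1]$, we:

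- Prove that a random $k$-CNF formula of fixed density below $r_k$ is robustly satisfiable. Except with exponentially small probability, every small enough linear-size set of variables is avoided by an autarky on most of the variables (Section 3).
- Show that if $p\Delta<r_k$, then for any number of communities, with high probability the formula either has an unsatisfiable subformula on $O(\log n)$ variables or has no refutation smaller than $2^{\Omega(n)}$ (Section 4.3).
- Deduce that if $\Delta>r_k$, $c\to\infty$ and $c=o(n^{9/10})$, the refutation size drops from $2^{\Omega(n)}$ to at most $2^{n/c+1}$ as $p$ crosses $r_k/\Delta$. More communities are allowed for $k\ge4$. The lower bound holds even if all consequences of each community are given for free (Section 4.4).

The first result is where most of the work lies. Scott and Sorkin [21] showed that below the pure literal threshold, the rare unsatisfiable formulas are typically unsatisfiable for a small reason. Up to $r_k$, the recent proofs of the satisfiability conjecture [12, 18] and the linear variance bounds for the time of first unsatisfiability [19] give polynomially small failure probabilities. We need a statement that holds for exponentially many sets of variables at once, so we prove an exponential bound.

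Section 2 gives background, and Section 5 discusses the results.

## 2 Background

### 2.1 SAT

Throughout, $k\ge3$ is fixed. A formula is a collection of clauses, and $V(\psi)$ is the set of variables of a formula or clause $\psi$. The *width* of a clause is its number of variables. A clause *lies in* a set $X$ if all its variables are in $X$, and *meets* $X$ if at least one is. Connectivity of a formula refers to the graph joining clauses that share a variable.

A variable of a satisfiable formula is *frozen* if it has the same value in all solutions. An *autarky* of $\psi$ on $W$ is an assignment to $W$ that satisfies every clause of $\psi$ meeting $W$. We say $\psi$ *minimally implies* a non-tautological clause $C$, possibly empty, if $\psi$ implies $C$ and no proper subformula does. The following facts are standard. Part (c) is a form of Tarsi's lemma [2].

**Lemma 1.** *Suppose $\psi$ minimally implies $C$.*

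*(a) $\psi$ has no autarky on a set that intersects $V(\psi)$ and avoids $V(C)$.*

*(b) $\psi$ is connected.*

*(c) Every nonempty $W\subseteq V(\psi)\setminus V(C)$ is met by more than $|W|$ clauses of $\psi$.*

*Proof.* (a) By minimality, some assignment falsifies $C$ and satisfies the clauses not meeting the set. Overwriting it with the autarky satisfies $\psi$ and still falsifies $C$.

(b) If $\psi$ splits into two nonempty parts on disjoint variables, each part has a solution falsifying $C$. These agree on $V(C)$ and can be combined.

(c) Let $W$ be a minimal counterexample. Suppose some $j$ clauses meeting $W$ involve fewer than $j$ variables of $W$. Removing those variables from $W$ gives a smaller counterexample. So by Hall's theorem the clauses meeting $W$ can be matched to distinct variables of $W$. This gives an autarky on $W$, contradicting (a). ∎

### 2.2 Resolution and CDCL

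Let $\mathrm{Res}(\varphi)$ be the least number of clauses in a resolution refutation of $\varphi$, or $\infty$ if $\varphi$ is satisfiable. An unsatisfiable formula on $v$ variables has a refutation of size at most $2^{v+1}$. On unsatisfiable inputs, $\mathrm{Res}(\varphi)$ bounds the runtime of CDCL from below up to a polynomial factor [7]. We use the size–width relation of Ben-Sasson and Wigderson.

**Theorem 1 ([8]).** *Let $\varphi$ have $n$ variables and clauses of width at most $w_0$. If every refutation of $\varphi$ contains a clause of width at least $w\ge w_0$, then $\mathrm{Res}(\varphi)\ge\exp(\Omega((w-w_0)^2/n))$.*

### 2.3 Random SAT Instances

An event holds *with high probability* if its probability tends to $1$. We need two facts about the satisfiability threshold. The first is due to Carenini [12], with another proof by OpenAI [18]. The second is from Panchenko [20, Theorem 1.1].

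**Theorem 2.** *There is a constant $r_k\in(0,\infty)$ with the following properties.*

*(a) A formula of $\lfloor\lambda n\rfloor$ independent uniform $k$-clauses on $n$ variables is with high probability satisfiable if $\lambda<r_k$, and unsatisfiable if $\lambda>r_k$.*

*(b) Let $\lambda>r_k$, and take a Poisson number of clauses with mean $\lambda n$, each consisting of $k$ independent uniform literals. With high probability every assignment violates $\Omega(n)$ of them.*

**Definition 1.** $G_k(s,\lambda)$ is the random formula on $s$ variables that contains each possible $k$-clause independently with probability
$$\pi=\frac{\lambda s}{2^k\binom sk}.$$

By the usual coupling, $G_k(s,\lambda)$ is satisfiable with high probability when $\lambda<r_k$.

### 2.4 SAT and Community Structure

**Definition 2 ([14]).** Let $c$ divide $n$, with $k\le c\le n/k$. Partition $n$ variables into $c$ *communities* of size $s=n/c$. A $k$-clause is *internal* if it lies in one community, and a *bridge* if its variables are in $k$ different communities. A formula from $F_k(n,m,c,p)$ has $m$ independent clauses. Each is a uniform internal clause with probability $p$, and a uniform bridge otherwise.

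We always take $m=\lfloor\Delta n\rfloor$, where $\Delta>0$ and $p\in(0,1]$ are fixed and $c$ may depend on $n$.

## 3 Robustness of a Single Community

In this section we study $G=G_k(s,\lambda)$ below the threshold. We want to show that $G$ remains satisfiable when an adversary takes away a small linear number of variables. This can fail for local reasons, so we bound the probability that it fails in the absence of a local reason. The steps are as follows:

1. Define the formula left after erasing a set of variables, and a sparsity condition that excludes local obstructions.
2. Show that the expected fraction of frozen variables is controlled by the probability that a constant fraction are frozen.
3. Combine this with an isoperimetric inequality to show that the failure probability decays exponentially below $r_k$.
4. Take a union bound over erased sets and construct the autarkies.

Step 2 builds on the device of deleting a variable and examining its shortened clauses, as in [12, 18]. Step 3 follows the approach to sharp thresholds of Margulis [16], Talagrand [22], and Tillich and Zémor [23].

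### 3.1 Erasing Variables

Fix $0<\lambda_0<\lambda_1<r_k$, and let $\lambda$ range over $[\lambda_0,\lambda_1]$. Put
$$M=2e^{2k^3\lambda_1},\qquad \rho=\frac1{2M},\qquad \beta=\frac1{8M^2}.$$
Choose $\delta>0$ so small that
$$\eta:=2e^2k^2\lambda_1\delta\le\rho^2,\qquad \delta\le\frac{\beta}{2k},\qquad e(4\lambda_1)^{3/4}\delta^{1/2}\le\frac12,$$
and let $L=\lfloor\delta s\rfloor$. We assume $s$ is large. In Sections 3.1–3.3, implied constants depend only on $k,\lambda_0,\lambda_1,\delta$.

**Definition 3.** Let $P$ be a set of $N<L$ variables.

- A clause is *$P$-active* if at least two of its variables are outside $P$.
- $G/P$ consists of the $P$-active clauses of $G$, with their literals on $P$ erased.
- A set $U$ is *small* if it is nonempty, disjoint from $P$, and $|U|\le L-N$. We write $m_P(U)$ for the number of $P$-active clauses of $G$ lying in $P\cup U$.
- $G$ is *$P$-sparse* if $m_P(U)\le|U|-1$ for all small $U$.
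- A small set $U$ is *tight* if $m_P(U)\ge|U|-1$. In particular, singletons outside $P$ are tight.

Let $A_P$ be the event that $G$ is $P$-sparse and $G/P$ is unsatisfiable. Let $E_P$ be the event that some tight set has size at least $(L-N)/2$. If $G$ is $P$-sparse and $G/P$ is satisfiable, let $b_P$ be the number of frozen variables of $G/P$ divided by $s$. Otherwise let $b_P=0$.

The laws of these objects depend only on $N$, so we also use $N$ as a subscript. Write $q_N=\Pr[A_N]$ and
$$Q=\sum_N\rho^Nq_N,\qquad B=\sum_N\rho^N\,\mathbb E[b_N],\qquad \xi=\sum_N\rho^N\Pr[E_N].$$
Here and below, terms with a subscript of $L$ or more are omitted. Our goal is to show that $Q$ is exponentially small at $\lambda_0$.

**Lemma 2.** *(a) A small set $U$ of size $u$ has $\mathbb E[m_P(U)]\le k^2\lambda\delta\,u(u-1)/s$.*

*(b) The expected number of tight sets of size $u$ containing a given variable is at most $\eta^{u-1}$.*

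*(c) $\xi=O(s^2\rho^L)$.*

*Proof.* A uniform clause is $P$-active and lies in $P\cup U$ with probability at most $\binom k2\frac{u(u-1)}{s(s-1)}\delta^{k-2}$. Multiplying by $\lambda s$ gives (a).

Part (b) is trivial for $u=1$. For $j=u-1\ge1$ we have $u\le2j$, so the expectation is at most
$$\frac{s^j}{j!}\cdot\frac{(2k^2\lambda\delta j^2/s)^j}{j!}\le\eta^j.$$
It follows that $\Pr[E_N]\le2s\eta^{(L-N)/2-1}\le2s\rho^{L-N}/\eta$, which gives (c). ∎

**Lemma 3.** *Suppose $G$ is $P$-sparse and $E_P$ fails. Then the maximal tight sets, called **blocks**, partition the variables outside $P$. Moreover:*

*(a) If adding a clause $C$ destroys $P$-sparsity, then $C$ is $P$-active and lies in $P\cup U$ for some block $U$.*

*(b) Let $U$ be a block. If $G/P$ is unsatisfiable, or is satisfiable with a frozen variable in $U$, then $A_{P\cup U}$ holds.*

*Proof.* Let $U$ and $W$ be intersecting tight sets. Their union is small because $E_P$ fails. By sparsity,
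$$m_P(U\cup W)\ge m_P(U)+m_P(W)-m_P(U\cap W)\ge|U\cup W|-1,$$
so the union is tight. This gives the partition. For (a), a set that violates sparsity after $C$ is added was tight before.

For (b), let $P'=P\cup U$, and note that $|P'|<L$. If $W$ is small with respect to $P'$, then $U\cup W$ is small but not tight with respect to $P$. Hence
$$m_P(U\cup W)-m_P(U)\le|W|-1.$$
The left side is at least $m_{P'}(W)$, so $G$ is $P'$-sparse. Taking $|W|=1$ shows that every $P$-active clause of $G$ is either $P'$-active or lies in $P'$.

By sparsity, any $j\ge1$ clauses of the latter kind involve at least $j+1$ variables of $U$. So for any $x\in U$, Hall's theorem matches these clauses to distinct variables of $U\setminus\{x\}$. They can therefore be satisfied by an assignment to $U$ with either value of $x$. If $G/P'$ were satisfiable, $G/P$ would be satisfiable with no frozen variable in $U$. ∎

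We will use the following independence twice. Tightness of $U$ depends only on clauses lying in $P\cup U$, so it is independent of any event determined by the $(P\cup U)$-active clauses.

### 3.2 Bounding the Frozen Variables

Write $G^U$ for $G$ with all clauses meeting $U$ removed, and $G+C$ for $G$ with the clause $C$ added.

**Lemma 4.** *Let $|P|<L$, and let $U\subseteq P$ have size $u\ge1$. Then $\Pr[G=G^U]\ge M^{-u}$, and*
$$\Pr[A_P\text{ holds and }G^U/P\text{ is satisfiable}]\le M^u\,\mathbb E[b_P^2].$$

*Proof.* Let $C_1,\dots,C_J$ be the possible clauses meeting $U$. Then $\pi J\le k\lambda u$, so all of them are absent with probability at least $e^{-2k\lambda u}\ge M^{-u}$.

Say that $C$ *kills* a formula $G'$ if $G'$ is $P$-sparse, $G'/P$ is satisfiable, and $(G'+C)/P$ is not. Let $G_j=G\setminus\{C_j,\dots,C_J\}$. On the event in question, some $C_j$ belongs to $G$ and kills $G_j$. The formula $G_j$ is independent of the presence of $C_j,\dots,C_J$, and equals $G$ when they are all absent. So the event has probability at most
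$$\pi\sum_j\Pr[C_j\text{ kills }G_j]\le e^{2k\lambda u}\,\pi\sum_j\Pr[C_j\text{ kills }G].$$

If $C_j$ kills $G$, it is $P$-active and all its variables outside $P$ are frozen. It thus contains a variable of $U$ and two frozen variables. The fraction of possible clauses of this form is at most $k^3(u/s)b_P^2$. The right side above is therefore at most $e^{2k\lambda u}k^3\lambda u\,\mathbb E[b_P^2]\le M^u\,\mathbb E[b_P^2]$. ∎

The square in this bound lets us discard formulas with few frozen variables.

**Lemma 5.** $B\le2\xi+8M^2\sum_N\rho^N\Pr[b_N\ge\beta]$.

*Proof.* Suppose $G$ is $P$-sparse, $E_P$ fails, $G/P$ is satisfiable, and $x$ is frozen. Let $U$ be the block of $x$. Then $U$ is tight, and $A_{P\cup U}$ holds by Lemma 3. Also $G^U/(P\cup U)$ is satisfiable, being a subformula of $G/P$.

Sum over $U$, using independence and Lemmas 2 and 4, and then average over $x$. This gives
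$$\mathbb E[b_N]\le\Pr[E_N]+\sum_{u\ge1}\eta^{u-1}M^u\,\mathbb E[b_{N+u}^2].$$
Since $M/\rho=2M^2$ and $2M^2\eta\le1/2$, we have $\sum_u\eta^{u-1}(M/\rho)^u\le4M^2$. Hence
$$B\le\xi+4M^2\sum_N\rho^N\,\mathbb E[b_N^2].$$
Now use $b_N^2\le\beta b_N+\mathbf 1[b_N\ge\beta]$ and $4M^2\beta=1/2$. ∎

### 3.3 Deriving a Differential Inequality

The event $A_P$ is not monotone, so we track the rates of both entering and leaving it:
$$D_P^+=\pi\,\#\{C:G\notin A_P,\ G+C\in A_P\},\qquad D_P^-=\pi\,\#\{C:G\in A_P,\ G+C\notin A_P\}.$$
With primes denoting derivatives in $\lambda$, the Margulis–Russo formula reads
$$(1-\pi)\lambda\,q_N'=\mathbb E[D_N^+-D_N^-].\tag{1}$$

**Lemma 6.** *We have $\sum_N\rho^N\,\mathbb E[D_N^-]\le Q+\lambda s\xi$, and $Q'\ge\Omega(sB)-O(Q+s\xi)$.*

*Proof.* We always have $D_P^-\le\lambda s$. Suppose $A_P$ holds and $E_P$ fails. A clause counted by $D_P^-$ destroys sparsity, so by Lemma 3(a) it is $P$-active and lies in $P\cup U$ for a block $U$. By Lemma 2(a), a block of size $u$ contributes at most $\eta u^2/s$ to $D_P^-$. By Lemma 3(b), $A_{P\cup U}$ holds for every block.

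The expected number of tight sets of size $u$ is at most $(s/u)\eta^{u-1}$. By independence,
$$\mathbb E[D_N^-]\le\lambda s\Pr[E_N]+\sum_{u\ge1}u\eta^uq_{N+u}.$$
The first claim follows because $\sum_uu(\eta/\rho)^u\le\sum_uu4^{-u}<1$.

Next suppose $b_P\ge\beta$ and $E_P$ fails. Blocks have size at most $\delta s\le\beta s/(2k)$. So there are at least $(\beta s/2)^k/k!$ sets of $k$ frozen variables from distinct blocks. Each supports a clause falsified by every solution of $G/P$, and adding that clause preserves sparsity by Lemma 3(a). Thus $D_P^+\ge\lambda s(\beta/4)^k$.

By Lemma 5, $\sum_N\rho^N\,\mathbb E[D_N^+]\ge\Omega(sB)-O(s\xi)$. Now apply (1). ∎

To bound $B$ from below we use an isoperimetric inequality of the kind proved by Bobkov [10] and Bobkov and Götze [11]. A proof of this version is in Appendix A.

**Lemma 7.** *Let an event of probability $q>0$ depend on finitely many independent bits, each equal to $1$ with probability $\pi$. Let $Z$ be the number of **pivotal** bits, those whose flip changes whether the event occurs. Then*
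$$q\sqrt{\ln(e/q)}\le q+\mathbb E\sqrt{2\pi Z}.$$

**Lemma 8.** *If $Q\ge\rho^{L/2}$, then $B=\Omega\big(Q\sqrt{\ln(e/Q)/s}\big)$.*

*Proof.* The hypothesis and Lemma 2(c) give $s\xi=o(Q)$.

We first compare consecutive values of $q_N$. Let $|P|=N$, and let $P'=P\cup\{x\}$ have size $N+1<L$. By Lemma 4 and the independence of $G^{\{x\}}$ from the clauses containing $x$,
$$q_{N+1}\le M\,\mathbb E[b_{N+1}^2]+\Pr[G^{\{x\}}\in A_{P'}]\le M\,\mathbb E[b_{N+1}]+M\Pr[A_{P'},\ G=G^{\{x\}}].$$

On the last event, $G/P=G/P'$ is unsatisfiable. If $G$ is not $P$-sparse, there is a violating set that omits the unused variable $x$. Since $G$ is $P'$-sparse, that set has size $L-N$, and so $E_P$ holds. Therefore
$$q_{N+1}\le M\big(\mathbb E[b_{N+1}]+q_N+\Pr[E_N]\big).$$
Multiply by $\rho^{N+1}$, sum, and use $M\rho=1/2$ to get
$$Q\le2q_0+2MB+\xi.$$
If $q_0\le Q/4$, this gives $B=\Omega(Q)$. That suffices, because $\ln(e/Q)=O(s)$.

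Suppose instead that $q_0>Q/4$. We apply Lemma 7 to $A_\emptyset$. Here $\pi Z=D_0^++D_0^-+\pi R$, where $R$ counts the pivotal clauses present in $G$. We bound the three terms separately.

- A clause counted by $D_0^+$ is falsified by every solution of the satisfiable formula $G$. So $D_0^+\le\lambda sb_0^k$, and $\mathbb E\sqrt{D_0^+}=O(\sqrt s\,B)$.
- By Lemma 6, $\mathbb E[D_0^-]=O(q_0)$. Since $D_0^-$ vanishes off $A_\emptyset$, Cauchy–Schwarz gives $\mathbb E\sqrt{D_0^-}=O(q_0)$.
- Whether a clause is pivotal is independent of whether it is present. So $\mathbb E[R]=\mathbb E[D_0^++D_0^-]/(1-\pi)=O(sB+q_0)$. Since $R$ is an integer and $\sqrt\pi=O(1/s)$, we get $\mathbb E\sqrt{\pi R}\le\sqrt\pi\,\mathbb E[R]=O(B+q_0)$.

Thus $q_0\sqrt{\ln(e/q_0)}=O(q_0+\sqrt s\,B)$. Now $q_0$ is at most the probability that $G_k(s,\lambda_1)$ is unsatisfiable, which tends to $0$. So the term $O(q_0)$ can be absorbed on the left. The claim follows from $Q/4<q_0\le Q$. ∎

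**Theorem 3.** *There is $\gamma_0\in(0,\delta/2)$ such that for $\lambda=\lambda_0$, the following holds with probability $1-e^{-\Omega(s)}$. For every $P$ with $|P|\le\gamma_0s$, if $G$ is $P$-sparse then $G/P$ is satisfiable.*

*Proof.* We claim that $Q(\lambda_0)=e^{-\Omega(s)}$. This is clear if $Q(\lambda_0)<\rho^{L/2}$, so assume otherwise.

We have $Q\le1/(1-\rho)\le4/3$, so $\ln(e/Q)$ is bounded away from $0$. By Lemmas 6 and 8,
$$Q'=\Omega\big(Q\sqrt{s\ln(e/Q)}\big)\qquad\text{whenever }Q\ge\rho^{L/2}.$$
In particular $Q$ stays above $\rho^{L/2}$ on all of $[\lambda_0,\lambda_1]$. On this interval, $\sqrt{\ln(e/Q)}$ is positive and decreases at rate $\Omega(\sqrt s)$. Its value at $\lambda_0$ is therefore $\Omega(\sqrt s)$, which proves the claim.

Since $q_N\le\rho^{-N}Q$, the probability that some $A_P$ with $|P|\le\gamma_0s$ occurs is at most $(e/(\gamma_0\rho))^{\gamma_0s}Q(\lambda_0)$. This is $e^{-\Omega(s)}$ for small enough $\gamma_0$. ∎

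### 3.4 Constructing the Autarkies

We remove the sparsity hypothesis with a closure argument of a kind familiar in proof complexity (see [3]).

**Definition 4.** A formula on $s$ variables is *$\gamma$-robust* if every set $X$ of at most $\gamma s/4$ variables is contained in a set $P$ of at most $\gamma s$ variables such that the formula has an autarky on the complement of $P$.

**Theorem 4.** *For every $\lambda\in(0,r_k)$ there is $\gamma_0>0$ such that for each fixed $\gamma\in(0,\gamma_0]$, the formula $G_k(s,\lambda)$ is $\gamma$-robust with probability $1-e^{-\Omega(s)}$.*

*Proof.* Take $\lambda_0=\lambda$, and assume the conclusion of Theorem 3. Let $m(W)$ count the clauses of $G$ lying in $W$. If $|W|=v\le L$, its mean is at most $\lambda v(v/s)^2$. By the Chernoff bound, the probability that some such $W$ has $m(W)\ge3v/4$ is at most
$$(es/v)^v\big(4\lambda(v/s)^2\big)^{3v/4}\le2^{-v}.$$
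So we may also assume that $m(W)<3|W|/4$ whenever $\gamma s<|W|\le L$.

Given $X$, choose $P\supseteq X$ with $|P|\le L$ to maximize $m(P)-|P|$, and take $P$ as large as possible among the maximizers. Then $m(P)\ge|P|-\gamma s/4$, which forces $|P|\le\gamma s$.

By the choice of $P$, every small $U$ has $m(P\cup U)-m(P)\le|U|-1$. So $G$ is $P$-sparse, and no clause has exactly one variable outside $P$. By Theorem 3, $G/P$ has a solution, and this is the required autarky. ∎

## 4 Average-Case Hardness

We now return to a formula $\varphi$ drawn from $F_k(n,m,c,p)$. Following Ben-Sasson and Wigderson [8], we show that a subformula of intermediate size cannot minimally imply a narrow clause. Robustness will force such a subformula to use many bridges at each community where it has many variables. A counting argument then shows that it cannot exist.

### 4.1 Counting Connected Subformulas

Assume $p\Delta<r_k$ and $s\to\infty$. Fix $\Delta'>\Delta$ with $\lambda:=p\Delta'<r_k$. Let $\Phi$ contain each internal clause with probability $\pi$ as in Definition 1, and each bridge with probability $\pi'=\Delta'n/(2^k\binom cks^k)$, all independently.

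We can couple the formulas so that $\varphi\subseteq\Phi$ with high probability. To see this, draw a Poisson number of clauses from the model, with mean $\Delta'n$. With high probability there are at least $m$. The possible clauses now appear independently, with probabilities at most $\pi$ and $\pi'$ respectively.

The internal clauses of $\Phi$ in each community form a copy of $G_k(s,\lambda)$. With $K_0=k^k\Delta'$, we have $2^k\pi\le K_0s^{1-k}$ and $2^k\pi'\le K_0n^{1-k}$. Put $K_1=2^kK_0$.

**Definition 5.** Let $0<z\le a\le1$, let $H$ be a union of $h\ge0$ communities, and let $v$ be a variable. A set $T$ of internal clauses and bridges is an *$(H,v)$-pattern* if:

1. no internal clause of $T$ lies in $H$;
2. every connected component of $T$ meets $H\cup\{v\}$;
3. $H\cup\{v\}\cup V(T)$ has at most $zn$ variables in total, and at most $as$ in each community outside $H$.

Its *type* is $(t,y)$, where $t=|T|$ and $y=|V(T)\setminus(H\cup\{v\})|$.

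**Lemma 9.** *The expected number of $(H,v)$-patterns of type $(t,y)$ contained in $\Phi$ is at most*
$$a^{(k-1)t}z^{-y}\exp\Big(K_1\big(y+1+(z/a)^{k-1}hs\big)\Big).$$

*Proof.* We explore a pattern $T$, starting with the variables of $H\cup\{v\}$ marked as seen. At each step, process the least seen variable $u$ not yet processed. List, in any order, the $j_u$ unlisted clauses of $T$ containing $u$, marking their variables as seen. Every clause is eventually listed, and $T$ has $\prod_uj_u!$ possible transcripts.

Give a listed clause $C$ the weight $\Pr[C\in\Phi]\,a^{1-k}z^i$, where $i$ is the number of variables it newly marks. Give a transcript the product of its clause weights divided by $\prod_uj_u!$. The transcripts of $T$ then have total weight $\Pr[T\subseteq\Phi]\,a^{-(k-1)t}z^y$.

Fix any initial part of a transcript. By condition 3, the internal clauses through $u\notin H$ have total weight at most
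$$a^{1-k}2^k\pi(as+zs)^{k-1}\le K_1/2.$$
The bridges through any $u$ have total weight at most
$$a^{1-k}2^k\pi'(2zn)^{k-1}\le(K_1/2)(z/a)^{k-1}.$$
So the choices for the next clause have total weight at most $\theta_u$, where $\theta_u=K_1(z/a)^{k-1}$ for $u\in H$ and $\theta_u=K_1$ otherwise. The choices for the whole step have total weight at most $\sum_j\theta_u^j/j!=e^{\theta_u}$.

After dividing the weight of each step by $e^{\theta_u}$, all transcripts together therefore have weight at most $1$. Each transcript processes the $hs$ variables of $H$ and at most $y+1$ others, and the bound follows. ∎

### 4.2 Excluding Implications of Intermediate Size

**Lemma 10.** *Suppose $p\Delta<r_k$. There are constants $\tau>0$ and $K\ge1$ such that if $s\ge K\ln n$, the following holds with high probability. Whenever $\psi\subseteq\varphi$ minimally implies a clause of width $w$, either $|V(\psi)|\le K(w+\ln n)$ or $|V(\psi)|>\tau n$.*

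*Proof.* It suffices to prove this for $\Phi$. Let $\gamma\le\gamma_0$ be a small constant, and put $\tau=\gamma^3$, $a=\gamma$ and $z=\gamma^{3/2}$. We take $K$ large in terms of $\gamma$. Then $\gamma s\ge\ln n$, and by Theorem 4 all communities are $\gamma$-robust with high probability.

Call a pattern *bad* if
$$t\ge2\log_2n,\qquad y\le7t/6,\qquad\gamma hs\le5kt.$$
For a given $t$, the last condition gives $c^h\le e^{5kt}$. So there are at most $2ne^{5kt}$ choices of $(H,v)$, and at most $2t$ choices of $y$. Since $(z/a)^{k-1}\le\gamma$, Lemma 9 bounds the expected number of bad patterns in $\Phi$ with $t$ clauses by
$$4tn\,e^{5kt}\,\gamma^{2t-7t/4}\,e^{K_1(2+5k)t}.$$
As $K_1$ does not depend on $\gamma$, we can choose $\gamma$ so that this is at most $n2^{-t}$. Summing over $t$, with high probability $\Phi$ contains no bad pattern.

Now let $\psi\subseteq\Phi$ minimally imply a clause $C$ of width $w$, and suppose $|V(\psi)|\le\tau n$. Let $H$ be the union of the communities containing more than $\gamma s$ variables of $\psi$. Let $T$ be $\psi$ without the internal clauses lying in $H$, and pick any $v\in V(\psi)$.

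Then $T$ is an $(H,v)$-pattern. For condition 2, a component of $T$ that misses $H$ is a component of $\psi$, hence all of $\psi$ by Lemma 1(b), and so it contains $v$. For condition 3, we have $|H\cup V(\psi)|\le|V(\psi)|/\gamma\le zn$.

Every clause of $\psi$ with a variable outside $H$ belongs to $T$. Applying Lemma 1(c) to the variables of $\psi$ outside $H\cup V(C)$ gives
$$y\le t+w.\tag{2}$$

Next let $S\subseteq H$ be a community. Let $X$ be the set of its variables that occur in $C$ or in a bridge of $\psi$. If $|X|\le\gamma s/4$, robustness gives a set $P\supseteq X$ of size at most $\gamma s$ and an autarky of the internal clauses on $S\setminus P$. No bridge of $\psi$ meets $S\setminus P$, so this is an autarky of $\psi$. Its domain avoids $V(C)$ and intersects $V(\psi)$, contradicting Lemma 1(a). Hence $|X|>\gamma s/4$, and summing over $S$ gives
$$\gamma hs\le4(w+kt).\tag{3}$$

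If $t\ge\max(6w,2\log_2n)$, then (2) and (3) make $T$ bad. So $t=O(w+\ln n)$. By (2) and (3) again, $|V(\psi)|\le hs+y+1\le K(w+\ln n)$ for large enough $K$. ∎

### 4.3 Proving the Resolution Lower Bound

The lower bound tolerates a great deal of free preprocessing. Let $\varphi^\epsilon$ be obtained from $\varphi$ as follows. For every set $X$ of at most $\epsilon n$ variables, add all clauses on $X$ that are implied by the clauses of $\varphi$ lying in $X$. When $c\ge1/\epsilon$, this includes all consequences of each community on its own variables.

**Theorem 5.** *Suppose $0<p\Delta<r_k$. There are constants $K,\epsilon>0$ such that for any $c=c(n)$, with high probability a formula $\varphi$ from $F_k(n,\lfloor\Delta n\rfloor,c,p)$ satisfies one of the following:*

*(i) $\varphi$ has an unsatisfiable subformula on at most $K\ln n$ variables, and so $\mathrm{Res}(\varphi)=n^{O(1)}$;*

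*(ii) $\mathrm{Res}(\varphi)\ge\mathrm{Res}(\varphi^\epsilon)\ge2^{\epsilon n}$.*

*Proof.* Take $K$ and $\tau$ from Lemma 10. By passing to subsequences, we may treat the cases $s<K\ln n$ and $s\ge K\ln n$ separately.

Suppose $s<K\ln n$. With high probability $\varphi$ contains a sample from the model whose size is Poisson with mean $\Delta n/2$. In that sample, each community independently contains all $2^k$ clauses on its first $k$ variables with probability $\Omega(s^{-(k-1)2^k})$. There are at least $n/(K\ln n)$ communities, so (i) holds with high probability.

Suppose $s\ge K\ln n$. Assume that the conclusion of Lemma 10 holds, that $\varphi$ is unsatisfiable, and that (i) fails. For a clause $C$, let $\mu(C)$ be the least number of variables in a subformula of $\varphi$ implying $C$. Lemma 10 with $w=0$ shows that the empty clause has $\mu>\tau n$. If $\epsilon\le\tau/(6K)$ and $n$ is large, every clause of $\varphi^\epsilon$ has both width and $\mu$ at most $\tau n/(6K)$.

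The value of $\mu$ on a resolvent is at most the sum of its values on the premises. So in any refutation of $\varphi^\epsilon$, the first clause $C$ with $\mu(C)>\tau n/2$ has $\mu(C)\le\tau n$. Apply Lemma 10 to a minimal subformula attaining $\mu(C)$. It shows that $C$ has width at least $\tau n/(2K)-\ln n\ge\tau n/(3K)$. Theorem 1 now gives (ii), after decreasing $\epsilon$ if necessary. ∎

### 4.4 Locating the Threshold

It remains to exclude alternative (i), and to check that the formulas are unsatisfiable. Put
$$\kappa=(k-2)2^k+2,$$
so that $\kappa=10$ for $k=3$.

**Lemma 11.** *Suppose $p\Delta<r_k$ and $c=o(n^{1-1/\kappa})$. For any constant $K$, with high probability $\varphi$ has no unsatisfiable subformula on at most $K\ln n$ variables.*

*Proof.* The hypothesis on $c$ says that $n=o(s^\kappa)$. Consider a minimal unsatisfiable subformula of $\Phi$ with $u$ variables. It has at least $2^k$ clauses, since each clause excludes a $2^{-k}$ fraction of assignments. By Lemma 1, it is connected and has at least $t_u=\max(2^k,u+1)$ clauses.

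It is therefore an $(\emptyset,v)$-pattern with $y=u-1$ and $a=z=u/s$. Note that
$$(k-1)t_u-u+1\ge(k-2)t_u+2\ge\kappa+t_u-2^k.$$
By Lemma 9, the expected number of such subformulas is at most
$$n\sum_{u\le K\ln n}\ \sum_{t\ge t_u}e^{K_1u}(u/s)^{(k-1)t-u+1}\le\frac{2n}{s^\kappa}\sum_{u\le K\ln n}e^{K_1u}u^\kappa(u/s)^{t_u-2^k}.$$
The last sum is bounded, because $u/s\to0$ uniformly and $t_u>u$. So the expectation tends to $0$. ∎

The next lemma uses the interpolation method of Bayati, Gamarnik and Tetali [6], and its proof is in Appendix A. The case $p=1$ appears in [5].

**Lemma 12.** *If $\Delta>r_k$, $c\to\infty$ and $s\to\infty$, then $\varphi$ is unsatisfiable with high probability.*

**Theorem 6.** *Fix $k\ge3$, $\Delta>r_k$ and $p\in(0,1]$, and let $c\to\infty$ with $c=o(n^{1-1/\kappa})$. With high probability, a formula $\varphi$ from $F_k(n,\lfloor\Delta n\rfloor,c,p)$ is unsatisfiable, and:*

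*(a) if $p<r_k/\Delta$, then $\mathrm{Res}(\varphi)\ge\mathrm{Res}(\varphi^\epsilon)\ge2^{\epsilon n}$ for a constant $\epsilon=\epsilon(k,\Delta,p)>0$;*

*(b) if $p>r_k/\Delta$, then $\mathrm{Res}(\varphi)\le2^{n/c+1}$.*

*In case (a), CDCL takes time $2^{\Omega(n)}$ on $\varphi$.*

*Proof.* Unsatisfiability is Lemma 12. Part (a) follows from Theorem 5 and Lemma 11, and the CDCL bound then follows from [7].

For (b), with high probability the first community receives $(1+o(1))p\Delta s$ internal clauses. These are independent and uniform on its $s$ variables. By Theorem 2(a) they are unsatisfiable with high probability, and so have a refutation of size at most $2^{s+1}$. ∎

*Remark.* The lower bound in (a) uses neither $c\to\infty$ nor Theorem 2(b). These serve only to show that there is something to refute.

## 5 Discussion

In the range of Theorem 6, and away from the boundary $p\Delta=r_k$, communities give subexponential refutations exactly when a typical community is unsatisfiable on its own. The deciding parameter is therefore the internal density $p\Delta$ rather than the modularity. Formulas with $p=0.99$ and density just above $r_k$ need refutations of size $2^{\Omega(n)}$, even with a free oracle for each community. Formulas with $p=0.01$ and a large enough density have refutations of size $2^{n/c+1}$.

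This suggests an explanation for the experiments of Mull, Fremont and Seshia [17]. Achlioptas and Vorobyev [1] have recently obtained $r_3=4.2667\ldots$, which puts the threshold for density $5$ at $p\approx0.853$. The experiments used $p=0.9$, on the side where one community suffices. At $p=0.85$, with the same numbers of communities, the runtime must eventually grow exponentially in the total number of variables.

Our results are asymptotic, and the constant $\epsilon$ given by the proof is very small. They do not say how large $n$ must be for the jump to be visible. Theorem 6(b) also asserts only that a short refutation exists, not that a particular solver finds it.

Two questions seem natural. First, what happens when $p\Delta$ approaches $r_k$ from below as $n$ grows? Proofs that combine an intermediate number of communities might exist in that window. Second, does the same threshold govern stronger proof systems? Lemma 10 is a statement about logical implication rather than resolution, so it may be a useful starting point.

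## A Deferred Proofs

*Proof of Lemma 7.* We follow Bobkov's induction [10]. Let $I(x)=x\sqrt{\ln(e/x)}$, with $I(0)=0$. We show that every $[0,1]$-valued function $f$ of the bits satisfies
$$I(\mathbb Ef)\le\mathbb E\sqrt{I(f)^2+2\textstyle\sum_j\mathrm{Var}_jf},\tag{4}$$
where $\mathrm{Var}_j$ is the variance over bit $j$ alone. For an indicator function, $I(f)=f$ and $\sum_j\mathrm{Var}_jf\le\pi Z$, so (4) implies the lemma.

Let $a\in(0,1]$ and $x=ta\in(0,1]$. Put $\ell=\ln(e/a)\ge1$ and $y=(\ln t)/\ell<1$. Using $1-\sqrt{1-y}\le(y+y^2)/2$, we get
$$\begin{aligned}I(a)\big[I(a)+I'(a)(x-a)-I(x)\big]&=a^2\Big[t\ell\big(1-\sqrt{1-y}\big)-\tfrac{t-1}2\Big]\\&\le\tfrac{a^2}2\big[(t\ln t-t+1)+t\ln^2t\big]\\&\le(x-a)^2.\end{aligned}$$
The last step holds because both $t\ln t-t+1$ and $t\ln^2t$ are at most $(t-1)^2$. The inequality extends to $x=0$ by continuity.

Taking $x=f$ and $a=\mathbb Ef$, and averaging, gives $I(a)\big(I(a)-\mathbb EI(f)\big)\le\mathrm{Var}f$. Since $u^2-v^2\le2u(u-v)$ for all real $u,v$,
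$$I(\mathbb Ef)^2\le(\mathbb EI(f))^2+2\,\mathrm{Var}f.\tag{5}$$
This is also trivially true when $\mathbb Ef=0$.

Now we prove (4) by induction on the number $J$ of bits, the case $J=0$ being trivial. Let $g=\mathbb E_Jf$ be the average of $f$ over the last bit, and apply (4) to $g$. By (5), $I(g)^2\le(\mathbb E_JI(f))^2+2\,\mathrm{Var}_Jf$. For $j<J$ we have $\sqrt{\mathrm{Var}_jg}\le\mathbb E_J\sqrt{\mathrm{Var}_jf}$. Convexity of the Euclidean norm now moves $\mathbb E_J$ outside the square root, which gives (4) for $f$. ∎

*Proof of Lemma 12.* Let $\nu(\psi)$ be the least number of clauses of $\psi$ violated by an assignment, counted with multiplicity. Call a literal *blocked* if it is false in every assignment attaining this minimum. Adding a clause raises $\nu$ by $1$ if all its literals are blocked, and otherwise leaves $\nu$ unchanged.

Fix $\psi$. Let $f_i$ be the fraction of the literals of community $i$ that are blocked, and let $\bar f$ be the average of the $f_i$. The probability that a new clause raises $\nu$ is:

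- exactly $\bar f^k$, for a clause of $k$ independent uniform literals;
- at least $\bar f^k-O(1/c)$, for a uniform bridge;
- at least $\frac1c\sum_if_i^k-O(1/s)\ge\bar f^k-O(1/s)$, for a uniform internal clause.

The error terms are the probabilities that independent literals repeat a community or a variable, respectively.

Start with $m$ clauses of the first kind, and replace them one at a time by clauses from the community attachment model. Each replacement lowers $\mathbb E[\nu]$ by at most $O(1/c+1/s)$, so the total loss is $o(n)$. By Theorem 2(b), applied at a density between $r_k$ and $\Delta$, the initial expectation is $\Omega(n)$. Hence $\mathbb E[\nu(\varphi)]=\Omega(n)$.

Changing one clause changes $\nu$ by at most $1$. The bounded differences inequality therefore gives $\nu(\varphi)>0$ with high probability. ∎
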